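# End-of-Life Inventory Management with an Unknown Intensity: Asymptotic Minimax Regret and the Value of Flexibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manufacturer supplies spare parts over a fixed horizon. It may order repeatedly, at a fixed cost $K$ per order, and it may scrap its stock and switch permanently to an outside source whose price is non-increasing. It knows only that the demand intensity is non-increasing and at most $n$. We assume zero initial inventory, zero lead time and review periods of length $o(n^{-1/2})$, and let $n\to\infty$. When the intensity may be random and react to the past, we prove that the minimax regret against a manufacturer who knows the intensity is $(v+o(1))\sqrt{Kn}$. The constant $v$ comes from a scalar differential equation, and it is approached by a modified economic order quantity rule with a write-off test. We find $v$ for a static switching time, for a dynamic stopping time and for partial scrapping. With a known intensity these three models agree up to $o(\sqrt n)$. With an unknown intensity they are strictly ordered, and for constant undiscounted costs their constants grow with the horizon $T$ as $T$, $\sqrt T$ and $1$. For unknown deterministic intensities we obtain the exact constant in the first and third models, and the constant within a factor of four in the second.

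**Keywords and phrases:** end-of-life inventory management, unknown intensity, minimax regret, optimal stopping, value of flexibility

## 1 Introduction and Literature Review

### 1.1 Motivation and Literature Review

A firm that discontinues a product must supply its spare parts for years afterwards. It can be fairly sure that demand will decline, but it rarely knows when or how fast. Small orders multiply the fixed costs, and large orders risk a write-off. An outside source offers an exit, but the exit is permanent, and a firm that takes it too early pays a premium on all remaining demand.

Much of the end-of-life literature takes the demand curve as given. Teunter and Haneveld (2002) allow repeated orders under Poisson demand, and Pinçe and Dekker (2011) allow the rate to drop at a known date. Pourakbar et al. (2012) combine a final order with an alternative source and also study partial scrapping. Frenk et al. (2019a) fix the switching time in advance, while Frenk et al. (2019b) choose it dynamically.

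Our starting point is the model of Ozyoruk, Erkip and Ararat (2021), which combines repeated orders, fixed costs and optimal stopping. They classify end-of-life models by the flexibilities allowed and compare them numerically. Two of their findings motivate this study. First, once repeated orders are allowed, stopping adds little: between 0.4% and 5.6% in their base case. Second, planning with the wrong intensity raises the cost by as much as 116%. They propose random intensities as a direction for research.

Random demand environments have been studied when their law is known. Examples are the obsolescence models of Song and Zipkin (1996) and David et al. (1997), and the hidden Markov model of Bayraktar and Ludkovski (2010). Without such a law, Perakis and Roels (2008) minimize the regret of a newsvendor, and Wagner (2010, 2011) studies online procurement under arbitrary demand. Yuan et al. (2021) learn policies with fixed costs under independent and identically distributed demand, and Amiri et al. (2026) bound the regret against base-stock policies under piecewise stationary demand. To our knowledge, the minimax regret of the end-of-life problem has not been determined, even in order of magnitude.

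### 1.2 Novelty of the Approach and Contributions

We ask what it costs to have no forecast, and which flexibilities reduce that cost. Our results assume zero initial inventory, zero lead time, fixed cost parameters, frequent reviews and a large bound $n$ on a non-increasing intensity. Section 2 gives the precise conditions.

- *The cost of having no forecast.* We find the minimax regret, including its leading constant, over all such intensities that may react to the past. We also give an explicit policy that approaches it (Theorem 3.4).
- *The value of stopping.* Static switching, dynamic stopping and partial scrapping are equivalent up to $o(\sqrt n)$ when the intensity is known (Theorem 3.1). They are strictly ordered when it is not. Stopping is therefore valuable as a substitute for a forecast.
- *Deterministic intensities.* The regret remains of order $\sqrt n$ when the intensity is an unknown fixed function. We find the constant in two models and bound it within a factor of four in the third (Theorem 3.5).
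- *Explicit formulas.* We compute the worst-case cost of a unit of stock under dynamic stopping, for constant costs and for rapid price erosion. For constant undiscounted costs we also find the regret over long horizons (Section 4).

The cost model and the taxonomy are those of Ozyoruk et al. (2021). Our policy keeps the loss from a possible collapse of demand constant over time. This principle comes from the threat-based algorithms of El-Yaniv et al. (2001). The random shift of order points used for Theorem 3.5 is a standard device.

Section 2 defines the problem, Section 3 states the main results, Section 4 evaluates them, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Definition and Details

### 2.1 Representation of Expected Costs

Demand is a simple counting process $N$ on $[0,T]$ with intensity $\lambda$. Write $\Lambda_t=\int_0^t\lambda_u\,du$. The manufacturer starts with no stock and observes $N$, but not $\lambda$. It acts at the review epochs $0,\Delta_n,2\Delta_n,\dots,T$, and it may randomize.

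An order of $m\ge1$ units costs $K+\bar c m$ and arrives at once. Holding costs $c_1$ per unit and per unit of time. At an epoch $\tau\le T$ the manufacturer stops for good and scraps its stock at unit cost $c_4$. A demand that finds no stock costs $c_2(t)$ before $\tau$ and $c_3(t)$ afterwards. Costs are discounted at rate $\delta\ge0$. We assume the following throughout.

**COST.** $K>0$ and $\bar c,c_1\ge0$. The functions $c_2\ge c_3\ge0$ are bounded and measurable. The function $c_3$ is continuous and non-increasing, with $c_3(0)>\bar c$. The quantities $b:=\bar c+c_4$ and $\eta:=c_1-\delta c_4$ are positive.

**REVIEW.** $\sqrt n\,\Delta_n\to0$, while $T$ and all cost parameters stay fixed.

REVIEW says that a period is short compared with an economic order cycle. Define
$$
h:=c_1+\delta\bar c=\eta+\delta b,\qquad r(t):=c_3(t)-\bar c,\qquad \theta:=\sup\{t\le T:r(t)>0\}.
$$
Thus $b$ is the loss on a unit that is bought and scrapped, $r$ is the outside premium, and $\theta$ is the time at which that premium ends.

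Let $X_t$ be the stock after any action at time $t$. Let $p_t$ equal $(-r(t))^+$ if $X_t>0$, equal $c_2(t)-\min\{\bar c,c_3(t)\}$ if $X_t=0$ and $t<\tau$, and equal $r(t)^+$ if $t\ge\tau$. The *excess cost* is the following sum of non-negative terms:
$$
Z:=K\sum_{\text{orders}}e^{-\delta t}+h\int_0^Te^{-\delta t}X_t\,dt+b\sum_{\text{scrapped units}}e^{-\delta t}+\int_0^Te^{-\delta t}p_t\lambda_t\,dt .
$$

**Lemma 2.1.** *The expected cost of a policy is $\mathbb E[A(\lambda)+Z]$, where $A(\lambda):=\int_0^Te^{-\delta t}\min\{\bar c,c_3(t)\}\lambda_t\,dt$.*

The proof is in Appendix B.

### 2.2 Taxonomy and Regret

We compare three models, each allowing any number of orders at any epochs.

| $a$ | Model | Ways to dispose of stock |
|---|---|---|
| $S$ | $S/\infty/F$ | Stop at a time chosen at time zero |
| $D$ | $D/\infty/F$ | Stop at a stopping time |
| $P$ | $P/\infty/F$ | As in $D$, and also scrap any part of the stock, at unit cost $c_4$, without stopping |

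The first two belong to the taxonomy of Ozyoruk et al. (2021), and the third extends it.

An *environment* selects a right-continuous, non-increasing intensity with values in $[0,n]$. In an *adaptive* environment, $\lambda_t$ may depend on independent randomness and on the demand and actions up to time $t$. The process $N-\Lambda$ is then a martingale in the filtration generated by these quantities and the policy's randomization. In a *deterministic* environment, $\lambda$ is a fixed function and $N$ is a Poisson process independent of the policy's randomization.

Let $V^*(\lambda)$ be the optimal cost of $D/\infty/F$ when the function $\lambda$ is known. The *regret* of a policy is its expected cost minus $\mathbb E[V^*(\lambda)]$, where $V^*$ is evaluated at the realized intensity path. Let $R_n^a$ be the infimum, over the policies of model $a$, of the supremum of the regret over adaptive environments. Define $\bar R_n^a$ in the same way over deterministic environments.

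All error terms below are uniform over environments. In lower bounds they are also uniform over policies.

## 3 Structural Results

### 3.1 Known Intensity

Set $g^*:=\sqrt{2/h}$, so that the economic order quantity (EOQ) at rate $\lambda$ is $g^*\sqrt{K\lambda}$. Define
$$
B(\lambda):=\int_0^\theta e^{-\delta t}\sqrt{2Kh\lambda_t}\,dt .
$$

**Theorem 3.1.** *For a known deterministic intensity, the optimal cost in each of the models $S$, $D$ and $P$ is $A(\lambda)+B(\lambda)+o(\sqrt n)$.*

Consequently, in every environment,
$$
\text{regret}=\mathbb E[Z-B(\lambda)]+o(\sqrt n).\tag{3.1}
$$
The next result explains why we allow repeated orders.

**Proposition 3.2.** *There is $c>0$ such that every policy with at most $M\ge1$ orders has regret at least $cn/M-O(\sqrt n)$ under $\lambda\equiv n$.*

Both proofs are in Appendix B.

### 3.2 Exposure and the Regret Equation

The *exposure* $\varphi^a(s)$ is the worst-case cost of one unit held at time $s$ when demand collapses. With partial scrapping the unit is written off at once. With a static switch at $\theta$ it is carried until then. Accordingly, we define
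$$
\varphi^P(s):=b,\qquad \varphi^S(s):=b+\eta\int_s^\theta e^{-\delta(u-s)}du .
$$

With dynamic stopping, the worst case is a remaining demand that is too slow to clear the stock and too large to abandon. Let $\rho(t):=\int_t^\theta e^{-\delta(u-t)}r(u)\,du$. For a right-continuous, non-increasing $\ell:[s,\theta]\to[0,\infty)$, put $x_\ell(u):=(1-\int_s^u\ell)^+$ and
$$
W_s(\ell,t):=h\int_s^te^{-\delta(u-s)}x_\ell(u)\,du+e^{-\delta(t-s)}\big(b\,x_\ell(t)+\rho(t)\ell(t)\big).
$$
This is the cost of running down one unit at rate $\ell$ and stopping at $t$, if the rate then stays at $\ell(t)$. Define
$$
\varphi^D(s):=\sup_\ell\ \inf_{t\in[s,\theta]}W_s(\ell,t).
$$

Ordering lots of size $z\sqrt{K\lambda}$ with $z\le g^*$, instead of the EOQ, costs an extra $\sqrt{K\lambda}\,F(z)$ per unit of time. Here
$$
F(z):=\frac1z+\frac{hz}2-\sqrt{2h}\quad(0<z\le g^*),\qquad F(z):=0\quad(z\ge g^*).
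$$
For a continuous positive function $\psi$ on $[0,\theta]$, consider the *regret equation*
$$
v'(t)=\delta v(t)-F\big(v(t)/\psi(t)\big)\quad(0\le t<\theta),\qquad v(\theta)=0 .\tag{3.2}
$$

**Lemma 3.3.**

*(a) The function $\varphi^D$ is continuous, $\varphi^D(\theta)=b$, and $\varphi^P<\varphi^D<\varphi^S$ on $[0,\theta)$.*

*(b) Equation (3.2) has a unique continuous solution $v_\psi$ that is positive on $[0,\theta)$. The number $v[\psi]:=v_\psi(0)$ satisfies $v[c\psi]\le c\,v[\psi]$ for $c\ge1$. If $\psi_1<\psi_2$ on $[0,\theta)$, then $v[\psi_1]<v[\psi_2]$.*

The proof is in Appendix C. Integrating (3.2) gives
$$
\int_0^se^{-\delta u}F(v_\psi/\psi)\,du+e^{-\delta s}v_\psi(s)=v[\psi]\qquad\text{for all }s\in[0,\theta].\tag{3.3}
$$
Thus, with lots proportional to $v_\psi/\psi$, the cost of ordering cautiously up to $s$ plus the loss from a collapse at $s$ does not depend on $s$.

### 3.3 Minimax Regret and an Asymptotically Minimax Policy

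**Theorem 3.4.** *Assume COST and REVIEW. For $a\in\{S,D,P\}$,*
$$
\lim_{n\to\infty}\frac{R_n^a}{\sqrt{Kn}}=v[\varphi^a].
$$
*Moreover, $0<v[\varphi^P]<v[\varphi^D]<v[\varphi^S]$.*

The upper bound is proved in Appendix D and the lower bound in Appendix E. The strict inequalities follow from Lemma 3.3.

We describe the policy in continuous time. Lemma A.3 implements it at the review epochs by adding a small buffer. Fix $\epsilon>0$, put $\psi=\varphi^a$ and $w:=n^{-1/4}$, and define
$$
g(t):=\min\{g^*,\,v_\psi(t)/\psi(t)+\epsilon\}.
$$
Let $\hat\lambda_t:=n$ for $t<w$, and $\hat\lambda_t:=\min\{n,(N_t-N_{t-w})/w\}$ for $t\ge w$.

1. **Regular phase.** This phase lasts until $\zeta:=\inf\{t:\hat\lambda_t\le n^{4/5}\}\wedge\theta$. At time zero, and whenever the stock reaches zero, order
$$q(t):=\Big\lceil g(t)\sqrt{K\hat\lambda_t}\,\Big\rceil .$$
2. **Run-off phase.** From $\zeta$ on, order $\lceil n^{2/5}\rceil$ units whenever the stock reaches zero, and stop at $\theta$ at the latest. Let $x$ be the stock carried into this phase, and let $Y_t:=(x-N_t+N_\zeta)^+$. In model $S$, stop at $\theta$. In model $P$, scrap the $x$ units at $\zeta$ and stop at $\theta$. In model $D$, stop at the first $t\ge\zeta$ with
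$$
h\int_\zeta^te^{-\delta(u-\zeta)}Y_u\,du+e^{-\delta(t-\zeta)}\big(bY_t+\rho(t)\hat\lambda_t\big)\le\varphi^D(\zeta)\,x+\epsilon\sqrt n .\tag{3.4}
$$

The regret of this policy is at most $(v[\varphi^a]+C\epsilon+o(1))\sqrt{Kn}$, where $C$ does not depend on $\epsilon$. The policy is not randomized and uses no prior distribution.

### 3.4 Deterministic Intensities

An environment that cannot react to the manufacturer cannot time a collapse to follow a delivery. Randomizing the order points exploits this.

**Theorem 3.5.** *Assume COST and REVIEW. For $a\in\{S,P\}$, we have $\bar R_n^a/\sqrt{Kn}\to v[\varphi^a/2]$. For model $D$,*
$$
v[\varphi^D/8]\le\liminf_{n\to\infty}\frac{\bar R_n^D}{\sqrt{Kn}}\le\limsup_{n\to\infty}\frac{\bar R_n^D}{\sqrt{Kn}}\le v[\varphi^D/2]\le4\,v[\varphi^D/8].
$$

The proof is in Appendices D and E, and the last inequality is Lemma 3.3(b). By conditioning, the upper bounds also hold for every prior distribution on deterministic intensities.

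If $\theta=T$, our policies for model $S$ never stop early. In that case both theorems also hold for the model $T/\infty/F$, which has no stopping option, with exposure $\varphi^S$.

## 4 Analysis of the Value of Flexibility

### 4.1 Explicit Exposures

**Proposition 4.1.**

*(a) Suppose that $c_3(t)+\eta t$ is non-increasing on $[0,\theta]$. For $s<\theta$, let $t_s\in(s,\theta)$ be the unique solution of*
$$
\int_s^{t_s}e^{-\delta(u-s)}\big(c_3(u)+c_4+\eta(u-s)\big)\,du=\rho(s).
$$
*Then $\varphi^D(s)=b+\eta\int_s^{t_s}e^{-\delta(u-s)}du$.*

*(b) Suppose that $c_3$ is constant and $\delta=0$. Let $\nu:=b/r$, and let $I_\nu$ be the modified Bessel function of the first kind. For $s<T$,*
$$
\varphi^D(s)=b+\sqrt{hr(T-s)}\ \frac{I_{\nu+1}(z)}{I_\nu(z)},\qquad z:=2\sqrt{h(T-s)/r}.
$$

The proof is in Appendix F. The base-case costs of Ozyoruk et al. (2021) are $\bar c=100$, $c_1=1$, $c_4=25$, $\delta=0.005$ and $c_3(t)=200e^{-0.01t}$, with $T=50$. They satisfy the condition in (a). The exposures at time zero are approximately $164$, $135$ and $125$ in models $S$, $D$ and $P$.

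### 4.2 Effect of the Time Horizon

**Corollary 4.2.** *Suppose that $c_3$ is constant and $\delta=0$. Let $n\to\infty$ first and then $T\to\infty$. The minimax regret divided by $\sqrt{Kn}$ is asymptotically as follows.*

| Model | Adaptive environments | Deterministic environments |
|---|---|---|
| $S/\infty/F$ | $(\sqrt2-1)\sqrt{2h}\,T$ | $\frac14\sqrt{2h}\,T$ |
| $D/\infty/F$ | $\sqrt{2rT}$ | between $\frac18\sqrt{2rT}$ and $\frac12\sqrt{2rT}$ |
| $P/\infty/F$ | $b\sqrt{2/h}$ | $\frac12b\sqrt{2/h}$ |

The proof is in Appendix F. The following insights refer to this setting and to adaptive environments. For comparison, an informed manufacturer facing $\lambda\equiv n$ has excess cost asymptotic to $\sqrt{2Khn}\,T$.

**Insight 1.** A manufacturer committed to a switching date should begin with lots of about 41% of the EOQ. Its minimax regret is also about 41% of the informed excess cost.

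**Insight 2.** Dynamic stopping makes this fraction tend to zero as the horizon grows. The regret becomes $\sqrt{2Kn(c_3-\bar c)T}$, which involves neither the holding cost nor the scrapping cost. The parameter to negotiate is the outside premium.

**Insight 3.** With partial scrapping, the long-horizon regret equals the cost of writing off one EOQ lot.

## 5 Conclusions with Practical Implications and Possible Extensions

With frequent reviews and high volume, a manufacturer can manage the end-of-life phase without a forecast, at a regret of order $\sqrt{Kn}$. It needs the recent demand rate, the solution of one differential equation and a write-off test. The terms on which stock can be discarded determine the leading constant, although they have no effect at this order when the intensity is known. A comparison of models under a known intensity can therefore miss a major benefit of the option to stop.

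Our results are asymptotic, and we have not optimized the error terms or the tuning parameters. They do not cover a large initial inventory or infrequent reviews. The exact constant for dynamic stopping under deterministic intensities remains open.

## Appendix A. Auxiliary Results

We use two standard facts about counting processes (Brémaud 1981). First, $\mathbb E\int H\,dN=\mathbb E\int H\lambda\,dt$ for non-negative predictable $H$. Second, $\exp\{\beta(N_t-N_s)-(e^\beta-1)(\Lambda_t-\Lambda_s)\}$ has mean at most one for every real $\beta$.

Put $\alpha:=n^{-1/16}$. Let $E_n$ be the event that
$$
|N_t-N_s-(\Lambda_t-\Lambda_s)|\le\alpha(\Lambda_t-\Lambda_s)+n^{1/8}\qquad\text{for all }0\le s\le t\le T .
$$

**Lemma A.1.** *In every environment, $\mathbb P(E_n^c)=O(n^2e^{-n^{1/16}})$.*

**Proof.** Fix $s<t$ and take $\beta=\pm\alpha$. We have $e^\alpha-1\le\alpha(1+\alpha)$ and $1-e^{-\alpha}\ge\alpha(1-\alpha)$. By Markov's inequality, the bound with $n^{1/8}-4$ in place of $n^{1/8}$ fails with probability at most $2e^{-\alpha(n^{1/8}-4)}$. Take a union bound over the pairs of points of a grid with mesh at most $1/n$. Rounding $s$ and $t$ to the grid changes $\Lambda_t-\Lambda_s$ by at most $2$, so monotonicity of $N$ gives the claim. ∎

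Set $\lambda_t:=n$ for $t<0$. Since $\lambda$ is non-increasing, on $E_n$ we have
$$
(1-\alpha)\lambda_t-n^{3/8}\le\hat\lambda_t\le(1+\alpha)\lambda_{t-w}+n^{3/8}.\tag{A.1}
$$

**Lemma A.2.** *Fix $c>0$. Suppose that a lot of size $q\ge cn^{2/5}$ is ordered at time $t$ with no stock on hand and is exhausted at $t'\le t+w$. On $E_n$, its ordering and holding terms in $Z$ total at most*
$$
(1+o(1))\int_t^{t'}e^{-\delta u}\Big(\frac{K\lambda_u}q+\frac{hq}2\Big)du .
$$

**Proof.** On $E_n$ we have $\Lambda_{t'}-\Lambda_t\ge(1-o(1))q$, which bounds the ordering term. Since $\Lambda$ is concave, $\Lambda_u-\Lambda_t\ge\frac{u-t}{t'-t}(\Lambda_{t'}-\Lambda_t)$. Hence $X_u\le q\frac{t'-u}{t'-t}+o(q)$, which bounds the holding term. The discount factor varies by a factor $1+o(1)$ on $[t,t']$. ∎

A *continuous rule* may act at any time. It orders $O(\sqrt n)$ units at time zero and whenever its stock reaches zero, and it stops by time $\theta$. In model $P$ it may also scrap once before stopping.

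**Lemma A.3.** *For a continuous rule with excess cost $Z^c$, there is a periodic-review policy of the same model with $\mathbb EZ\le\mathbb E[Z^c1_{E_n}]+o(\sqrt n)$.*

**Proof.** Let $L:=\lceil2n\Delta_n+n^{1/8}\rceil=o(\sqrt n)$. Simulate the rule on the observed demand. At each epoch, bring the stock to the simulated stock plus $L$. Stop at the first epoch at or after the simulated stop.

On $E_n$, demand in a period is at most $L$, so no shortage occurs before stopping. Orders are only delayed or merged. Scrapping is delayed, and at most $L$ additional units are scrapped. The actual stock exceeds the simulated stock by at most $L$, except in the at most two periods in which the rule scraps or stops. These periods add $O(\sqrt n\Delta_n)$ in holding cost. Operating beyond $\theta$ for part of a period adds $O(n\Delta_n)$. Thus $Z\le Z^c+o(\sqrt n)$ on $E_n$.

On every path $Z=O(n+N_T)$, and $\mathbb E N_T^2=O(n^2)$. Lemma A.1 and the Cauchy–Schwarz inequality give $\mathbb E[Z1_{E_n^c}]=o(1)$. ∎

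For a stopping time $\zeta\le\theta$, let $Z_\zeta$ be the part of $Z$ incurred during $[0,\zeta)$.

**Lemma A.4.** *Partition $[0,\theta)$ into $J$ intervals. For integers $x\ge1$, let $f(u,x)\ge0$ be deterministic and constant in $u$ on each interval, with $\sum_{x\ge1}f(u,x)\le K$. Put $f(u,0):=r(u)$. Then every policy satisfies*
$$
\mathbb EZ_\zeta\ge\mathbb E\int_0^\zeta e^{-\delta u}\big(hX_u+\lambda_uf(u,X_u)\big)du-KJ .
$$

**Proof.** Cut $[0,\zeta]$ at the order times and at the partition points. Within each piece, the demands served from stock find distinct stock levels. The sum of $e^{-\delta u}f(u,X_{u-})$ over these demands is therefore at most $Ke^{-\delta t}$, where $t$ is the start of the piece. Summing over the pieces bounds the total by the ordering term of $Z_\zeta$ plus $KJ$. Take expectations and replace $dN$ by $\lambda\,du$. Finally, add the holding term and use $p_u\ge r(u)$ when $X_u=0$. ∎

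## Appendix B. Proofs of the Results in Section 2 and Subsection 3.1

**Proof of Lemma 2.1.** If a unit is bought at $s$ and used or scrapped at $t$, write its purchase cost as
$$\bar ce^{-\delta s}=\bar ce^{-\delta t}+\delta\bar c\int_s^te^{-\delta u}du .$$
This changes the holding rate to $h$ and the scrapping cost to $b$, and it charges $\bar c$ to each demand served from stock. Subtract $\min\{\bar c,c_3(t)\}$ from the charge on each demand, and replace $dN$ by $\lambda\,dt$ in expectation. ∎

**Proof of Theorem 3.1.** It suffices to prove the lower bound for $P$ and the upper bound for $S$.

*Lower bound.* Use $J=\lceil n^{1/4}\rceil$ equal intervals. Let $\mu_u$ be the value of $\lambda$ at the right end of the interval containing $u$. For $x\ge1$, put $f(u,x):=(\sqrt{2Kh\mu_u}-hx)^+/\mu_u$, with $f:=0$ if $\mu_u=0$. Comparison with an integral gives $\sum_{x\ge1} f(u,x)\le K$. Moreover,
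$$
hX_u+\lambda_uf(u,X_u)\ge\min\{\sqrt{2Kh\mu_u},\,r(u)\mu_u\}\ge\sqrt{2Kh\mu_u}-\min\Big\{\frac{Kh}{2r(u)},\sqrt{2Khn}\Big\}.
$$
The subtracted term integrates to $o(\sqrt n)$ by dominated convergence, since $r>0$ on $[0,\theta)$. Monotonicity gives $\int_0^\theta(\sqrt{\lambda_u}-\sqrt{\mu_u})\,du\le\theta\sqrt n/J$. Lemma A.4 now yields $\mathbb EZ\ge B(\lambda)-o(\sqrt n)$.

*Upper bound.* In the following formulas, regard $\lambda$ as zero on $[\theta,\infty)$. Consider the continuous rule that stops at $\theta$ and uses the non-increasing lot size
$$
Q(t):=\Big\lceil g^*\sqrt{K\max\{\lambda_{t+w},n^{4/5}\}}\,\Big\rceil .
$$
Work on $E_n$. A lot ordered at $t$ with $\lambda_{t+w}>n^{4/5}$ is exhausted by $t+w$, because $wn^{4/5}=n^{11/20}$ is much larger than $\sqrt n$. At each time $u$ during its life, $Q(u)\le Q(t)\le g^*\sqrt{K\lambda_u}+1$. Also,
$$
\frac{K\lambda_u}{Q(u)}\le\frac{\sqrt{K\lambda_u}}{g^*}+O(n^{-2/5})(\lambda_u-\lambda_{u+w}).
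$$
The last term integrates to $O(n^{3/5}w)=o(\sqrt n)$. Since $1/g^*+hg^*/2=\sqrt{2h}$, Lemma A.2 shows that these lots cost at most $B(\lambda)+o(\sqrt n)$.

The remaining lots have size of order $n^{2/5}$ and serve $O(nw+n^{4/5})=O(n^{4/5})$ demands. They cost $O(n^{2/5})$ in total, including scrapping. Apply Lemma A.3. ∎

**Proof of Proposition 3.2.** Put $y:=n\theta/(4M)$. After each order, at most $y$ demands find the stock in $[1,y]$ before the next order. Hence $n\,\mathbb E\int_0^{\theta/2}1\{1\le X_u\le y\}\,du\le My$. The expected time in $[0,\theta/2]$ with $X_u=0$ or $X_u>y$ is therefore at least $\theta/4$. Thus $\mathbb EZ\ge e^{-\delta T}\frac\theta4\min\{nr(\theta/2),hy\}$, and (3.1) applies. ∎

## Appendix C. Proofs of the Results in Subsection 3.2

Taking $t=\theta$ in the definition of $\varphi^D$ gives $\varphi^D\le\varphi^S\le b+\eta T$ and $\varphi^D(\theta)=b$.

**Lemma C.1.** *For every $\epsilon>0$ there is $M<\infty$ such that, for every $s$, some $\ell\le M$ satisfies $\inf_tW_s(\ell,t)\ge\varphi^D(s)-\epsilon$.*

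**Proof.** Choose $\ell$ within $\epsilon/2$ of the supremum, and replace it by $\ell\wedge M$. This can only increase $x_\ell$. Put $d:=\min\{\theta,\epsilon/(2h)\}$. If $t\ge\theta-d$, then $W_s(\ell\wedge M,t)\ge W_s(\ell,\theta)-hd$. If $t<\theta-d$ and $\ell(t)\le M$, then $W_s(\ell\wedge M,t)\ge W_s(\ell,t)$. In the remaining case,
$$W_s(\ell\wedge M,t)\ge M\int_{\theta-d}^\theta e^{-\delta u}r(u)\,du,$$
which exceeds $b+\eta T$ for large $M$. ∎

**Proof of Lemma 3.3(a).** *Continuity.* Let $s'=s+d>s$, and take any $\ell$ on $[s,\theta]$. If $x_\ell(s')=0$, then $W_s(\ell,\theta)\le hd$. Otherwise, restrict $\ell$ to $[s',\theta]$ and divide it by $x_\ell(s')\le1$. This gives $\inf_tW_s(\ell,t)\le hd+\varphi^D(s')$. Hence $\varphi^D(s)\le\varphi^D(s')+hd$.

Conversely, take $\ell\le M$ for $s'$ from Lemma C.1. Extend it by the value $M$ on $[s,s')$, divide by $1+Md$, and call the result $\tilde\ell$. The sum of the two terminal terms in $W_s$ is non-increasing in $t$. Therefore
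$$
W_s(\tilde\ell,t)\ge e^{-\delta d}\,W_{s'}(\ell,t\vee s')/(1+Md).
$$
Thus $\varphi^D(s)\ge e^{-\delta d}(\varphi^D(s')-\epsilon)/(1+Md)$, which proves continuity.

*Strict inequalities.* Fix $s<\theta$. For a constant rate $l>0$, integration by parts gives
$$
W_s(l,t)\ge b+\eta\int_s^te^{-\delta(u-s)}du+l\,m(t),\tag{C.1}
$$
with equality when $l(t-s)\le1$, where
$$
m(t):=\rho(s)-\int_s^te^{-\delta(u-s)}\big(c_3(u)+c_4+\eta(u-s)\big)du .
$$
The function $m$ is continuous and strictly decreasing. We have $m(s)>0$, and $m(\theta)<0$ because $c_3+c_4=r+b$. For small $l$, the right side of (C.1) has a minimum greater than $b$. Hence $\varphi^D(s)>b$.

Let $t_s\in(s,\theta)$ be the zero of $m$, and take any $\ell$. If $x_\ell(t_s)=0$, then $W_s(\ell,\theta)\le h\int_s^{t_s}e^{-\delta(u-s)}du$. Otherwise $l:=\ell(t_s)$ satisfies $l(t_s-s)<1$. Monotonicity of $\ell$ then gives $W_s(\ell,t_s)\le W_s(l,t_s)$, and (C.1) is an equality at $t_s$. Since $h=\eta+\delta b$, both cases give
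$$
\varphi^D(s)\le b+\eta\int_s^{t_s}e^{-\delta(u-s)}du<\varphi^S(s).\tag{C.2}
$$
∎

**Proof of Lemma 3.3(b).** In terms of $y=v^2$, equation (3.2) becomes
$$
y'=2\delta y-2\psi\,\Big[\Big(1-\frac{\sqrt{y^+}}{g^*\psi}\Big)^+\Big]^2,\qquad y(\theta)=0 .
$$
The right side is continuous and has linear growth, so Peano's theorem gives a solution on $[0,\theta]$. The right side is negative at $y=0$, so $y>0$ on $[0,\theta)$.

Suppose that $v$ solves (3.2), and that $\bar v$ is positive on $[0,\theta)$ with $-(e^{-\delta t}\bar v)'\ge e^{-\delta t}F(\bar v/\psi)$ and $\bar v(\theta)\ge0$. Since $F$ is non-increasing, $e^{-\delta t}(v-\bar v)$ is non-decreasing wherever it is positive. Its value at $\theta$ is not positive, so $v\le\bar v$. This comparison gives uniqueness, monotonicity in $\psi$, and $v_{c\psi}\le cv_\psi$ for $c\ge1$.

For strict monotonicity, put $H:=e^{-\delta t}(v_{\psi_2}-v_{\psi_1})\ge0$. The function $F$ is locally Lipschitz, so $H'\le CH$ on each compact subinterval of $[0,\theta)$. If $H(0)=0$, Gronwall's inequality gives $H\equiv0$. Then $F(v/\psi_1)=F(v/\psi_2)$ for the common solution $v$. This is false near $\theta$, because $F$ is strictly decreasing on $(0,g^*)$. ∎

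## Appendix D. Proofs of the Upper Bounds in Theorems 3.4 and 3.5

We analyze the rule of Subsection 3.3 on $E_n$. Lemma A.3 and (3.1) then transfer the bounds to the regret. Note that $g$ is uniformly continuous and bounded away from zero.

**Step 1: the regular phase.** Every window $(t-w,t]$ with $w\le t<\zeta$ contains more than $n^{11/20}$ demands. Hence two times in $[0,\zeta]$ that are separated by $O(\sqrt n)$ demands are at most $w$ apart. In particular, each lot spends at most $w$ time units in this phase. The last lot costs $O(1+w\sqrt n)$ before $\zeta$, and
$$
x\le g(\zeta)\sqrt{Kn}+o(\sqrt n).\tag{D.1}
$$

Consider a lot of size $q$ and a time $u<\zeta$ during its life. Its size was computed at a time $t\in[u-w,u]$ with $\hat\lambda_t>n^{4/5}$. Thus $q\ge cn^{2/5}$ for some $c>0$, and (A.1) gives
$$
(1-o(1))\,g(u)\sqrt{K\lambda_u}\le q\le(1+o(1))\,g(u)\sqrt{K\lambda_{u-2w}} .\tag{D.2}
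$$
Monotonicity gives $\int_0^\theta(\sqrt{\lambda_{u-2w}}-\sqrt{\lambda_u})\,du\le2w\sqrt n$. Also, $1/g+hg/2=\sqrt{2h}+F(g)$. By Lemma A.2, the regular phase costs at most
$$
B(\lambda)+\sqrt{Kn}\int_0^\zeta e^{-\delta u}F(g(u))\,du+o(\sqrt n).\tag{D.3}
$$

**Step 2: the run-off phase.** We show that this phase costs at most
$$
e^{-\delta\zeta}\varphi^a(\zeta)\,x+\epsilon\sqrt n+o(\sqrt n).\tag{D.4}
$$
If $\zeta=\theta$, this follows from $\varphi^a(\theta)=b$. Otherwise (A.1) gives $\lambda_\zeta=O(n^{4/5})$, so the small lots cost $O(n^{2/5})$ in total. In models $S$ and $P$, each of the $x$ old units costs at most $e^{-\delta\zeta}\varphi^a(\zeta)$, which proves (D.4).

In model $D$, we first show that (3.4) holds at some $t\le\theta$. If $x=0$, it holds at $\theta$. Otherwise, apply the definition of $\varphi^D$ to the realized path $\ell:=\lambda/x$. There is $t_0\in[\zeta,\theta]$ with
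$$xW_\zeta(\ell,t_0)\le\varphi^D(\zeta)x+1 .$$
In particular, $\rho(t_0)\lambda_{t_0}=O(\sqrt n)$. On $E_n$ we have $Y_u\le x\,x_\ell(u)+\alpha x+n^{1/8}$.

Put $t:=(t_0+w)\wedge\theta$. Holding stock from $t_0$ to $t$ costs $O(w\sqrt n)$. The functions $e^{-\delta u}Y_u$ and $e^{-\delta u}\rho(u)$ are non-increasing. Moreover, either $t=\theta$ and $\rho(t)=0$, or (A.1) gives $\hat\lambda_t\le(1+\alpha)\lambda_{t_0}+n^{3/8}$. The left side of (3.4) at $t$ is therefore at most $xW_\zeta(\ell,t_0)+o(\sqrt n)$. Hence (3.4) holds at $t$ for large $n$.

Let $\tau$ be the first time at which (3.4) holds. Then $\rho(\tau)\hat\lambda_\tau=O(\sqrt n)$. By monotonicity of $\lambda$ and (A.1), the outside premium satisfies
$$
\int_\tau^\theta e^{-\delta u}r(u)\lambda_u\,du\le e^{-\delta\tau}\rho(\tau)\lambda_\tau\le e^{-\delta\tau}\rho(\tau)\hat\lambda_\tau+o(\sqrt n).
$$
The other two terms in (3.4) are the holding and scrapping costs of the old stock. This proves (D.4).

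**Step 3: adaptive environments.** We have $F(g)\le F(v_\psi/\psi)$ and $\psi g\le v_\psi+\epsilon\psi$. Combine (D.1), (D.3) and (D.4), and apply (3.3) at $s=\zeta$. On $E_n$ this gives
$$
Z^c-B(\lambda)\le\big(v[\varphi^a]+C\epsilon+o(1)\big)\sqrt{Kn}.
$$
Letting $n\to\infty$ and then $\epsilon\downarrow0$ proves the upper bound in Theorem 3.4.

**Step 4: deterministic environments.** Now define $g$ with $\psi:=\varphi^a/2$. Keep the run-off phase unchanged, and modify the regular phase as follows. Let $\sigma_j$ be the time of the $j$th demand, with $\sigma_0:=0$. Define
$$
n_0:=0,\qquad q_0:=q(0),\qquad n_{i+1}:=n_i+q_i,\qquad q_{i+1}:=q(\sigma_{n_i}).
$$
Draw $U$ uniformly from $(0,1)$ and put $n_i':=n_i+\lceil Uq_i\rceil$. Order $n_0'$ units at time zero, and order $n'_{i+1}-n'_i$ units at the $n_i'$th demand. This quantity is known by then, because $n_i'>n_i$.

The first lot costs $O(1+w\sqrt n)$ before $\zeta$. Every later lot is within one unit of $(1-U)q_i+Uq_{i+1}$. Both $q_i$ and $q_{i+1}$ were computed at most $O(\sqrt n)$ demands earlier. Hence (D.2), (D.3) and (D.4) remain valid.

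The process $N$ determines $E_n$, $\zeta$ and the $q_i$, and it is independent of $U$. Write $N_\zeta=n_i+yq_i$ with $0\le y<1$. If $U>y$, then $x\le(U-y)q_i+1$. If $U\le y$, then $x\le(1-y)q_i+Uq_{i+1}+1$. Therefore
$$
\mathbb E[x\mid N]\le\tfrac12\max\{q_i,q_{i+1}\}+1\le\tfrac12g(\zeta)\sqrt{Kn}+o(\sqrt n).
$$
Using this bound in place of (D.1) in Step 3 gives the upper bound $v[\varphi^a/2]$ in all three models. ∎

## Appendix E. Proofs of the Lower Bounds in Theorems 3.4 and 3.5

Fix a continuous positive $\psi$ and a small $\epsilon>0$. Approximate $v_\psi/\psi$ uniformly from above by a positive, right-continuous step function $G\le v_\psi/\psi+1$. The function $F(v_\psi/\psi)$ is integrable. By dominated convergence and (3.3), we can arrange that
$$
\int_0^se^{-\delta u}F(G(u))\,du+1_{\{s<\theta\}}e^{-\delta s}\psi(s)G(s)\ge v[\psi]-\epsilon\qquad\text{for all }s\in[0,\theta].\tag{E.1}
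$$
For a given policy, put $z_u:=X_u/(G(u)\sqrt{Kn})$.

Each environment below has intensity $n$ until a time $\zeta\le\theta$, intensity $O(\sqrt n)$ on $[\zeta,\theta)$, and intensity zero afterwards. Hence
$$
B(\lambda)\le\sqrt{2Khn}\int_0^\zeta e^{-\delta u}du+O(n^{1/4}).\tag{E.2}
$$
Let $Z'$ be the part of $Z$ incurred after the actions at time $\zeta$. Then $Z\ge Z_\zeta+Z'$.

### E.1 Cost Before the Collapse

**Lemma E.1.** *Let $k:[0,\infty)\to[0,2]$ be non-increasing and vanish on $[1,\infty)$, with $\int_0^1k=1$. Suppose that $\lambda=n$ on $[0,\zeta)$ and that $\mathbb E[1_{\{u<\zeta\}}(k(z_u)-1)]\ge0$ for every $u<\theta$. Then*
$$
\mathbb EZ_\zeta\ge\sqrt{Kn}\;\mathbb E\int_0^\zeta e^{-\delta u}\big(\sqrt{2h}+F(G(u))\big)du-o(\sqrt n).
$$

**Proof.** Put $\gamma:=G\wedge g^*$ and $\beta:=1/\gamma-h\gamma/2\ge0$. Note that $\beta=0$ when $G\ge g^*$. The function
$$
\chi(u,y):=h(\gamma(u)-y)^++\beta(u)\,k(y/G(u))
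$$
is non-increasing in $y\ge0$ and has integral one. Thus $f(u,x):=\sqrt{K/n}\,\chi(u,x/\sqrt{Kn})$, for $x\ge1$, satisfies the hypotheses of Lemma A.4 with $J$ fixed. When $X_u\ge1$,
$$
hX_u+nf(u,X_u)\ge\sqrt{Kn}\,\big(h\gamma(u)+\beta(u)k(z_u)\big).
$$
When $X_u=0$, the left side is $nr(u)$. The inequality then holds outside a set of times of length $o(1)$, and on that set the right side is $O(\sqrt n)$. Take expectations and use $h\gamma+\beta=\sqrt{2h}+F(G)$. ∎

### E.2 Cost After the Collapse

In models $P$ and $S$, we set the intensity to zero from $\zeta$ on. A unit that is held from $\zeta$ and scrapped at $t$ then costs $e^{-\delta\zeta}\big(b+\eta\int_\zeta^te^{-\delta(u-\zeta)}du\big)$. Hence
$$
Z'\ge e^{-\delta\zeta}\big(\varphi^a(\zeta)-\eta\epsilon\big)X_\zeta .\tag{E.3}
$$
This holds always in model $P$, and on the event $\{\tau>\theta-\epsilon\}$ in model $S$.

In model $S$ we may assume that this event has probability $1-o(1)$. Indeed, there is nothing to prove for a policy whose regret under $\lambda\equiv n$ exceeds $(v[\varphi^S]+1)\sqrt{Kn}$. Any other policy has $\mathbb EZ=O(\sqrt n)$ under $\lambda\equiv n$, whereas $Z\ge n\int_{\theta-\epsilon}^\theta e^{-\delta u}r(u)\,du$ on $\{\tau\le\theta-\epsilon\}$. Thus $\mathbb P(\tau\le\theta-\epsilon)=O(n^{-1/2})$. This probability is the same in every environment, since $\tau$ is chosen at time zero.

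In model $D$, suppose that $X_\zeta\ge q>0$ with $q=O(\sqrt n)$, and that the intensity on $[\zeta,\theta)$ is $q\tilde\ell$ with $\tilde\ell$ bounded. Further orders only increase the stock. On $E_n$, the stock until stopping is therefore at least $qx_{\tilde\ell}(u)-o(\sqrt n)$. Each unit kept beyond $\theta$ costs at least $e^{-\delta\theta}b$. With $t:=\tau\wedge\theta$, we obtain
$$
Z'\ge q\Big[h\int_\zeta^te^{-\delta u}x_{\tilde\ell}(u)\,du+e^{-\delta t}b\,x_{\tilde\ell}(t)+\int_t^\theta e^{-\delta u}r(u)\tilde\ell(u)\,du\Big]-o(\sqrt n).\tag{E.4}
$$

### E.3 Adaptive Environments

Take $\psi:=\varphi^a$. Keep the intensity at $n$ until $\zeta:=\inf\{u<\theta:z_u\ge1\}\wedge\theta$. If $\zeta<\theta$, it is a review epoch or a jump point of $G$, so $\zeta$ takes finitely many values. Lemma E.1 applies with $k=1_{[0,1)}$.

Suppose that $\zeta<\theta$, and put $q:=G(\zeta)\sqrt{Kn}\le X_\zeta$. In models $S$ and $P$, use (E.3). In model $D$, take $\ell\le M$ from Lemma C.1 for $s=\zeta$, and use $\tilde\ell(u):=\ell(u\wedge\tau)$. This choice is non-anticipating and non-increasing, and $q\tilde\ell\le n$ for large $n$. The bracket in (E.4) equals $e^{-\delta\zeta}W_\zeta(\ell,t)$, which is at least $e^{-\delta\zeta}(\varphi^D(\zeta)-\epsilon)$.

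In all three models, therefore,
$$
\mathbb EZ'\ge\sqrt{Kn}\,\Big(\mathbb E\big[1_{\{\zeta<\theta\}}e^{-\delta\zeta}\psi(\zeta)G(\zeta)\big]-C\epsilon-o(1)\Big).\tag{E.5}
$$
Add the bound of Lemma E.1, subtract (E.2), and apply (E.1) and (3.1). The regret is at least $(v[\psi]-C'\epsilon-o(1))\sqrt{Kn}$, where $C'$ does not depend on $\epsilon$. This completes the proof of Theorem 3.4. ∎

### E.4 Deterministic Environments

In models $S$ and $P$, take $\psi:=\varphi^a/2$ and $k(z):=2(1-z)^+$. In model $D$, take $\psi:=\varphi^D/8$ and $k:=2\cdot1_{[0,1/2)}$. Run the policy under $\lambda\equiv n$ and define the deterministic time
$$
\zeta:=\inf\{u<\theta:\mathbb Ek(z_u)<1\}\wedge\theta .
$$
Changing the intensity from $\zeta$ on does not change the law of the system up to $\zeta$, so Lemma E.1 applies. As in Subsection E.3, it remains to prove (E.5), which is trivial if $\zeta=\theta$.

Let $\zeta<\theta$. The paths of $z$ are right-continuous and piecewise constant, so bounded convergence gives $\mathbb Ek(z_\zeta)\le1$. In models $S$ and $P$, this means $\mathbb E[z_\zeta\wedge1]\ge1/2$, and (E.3) gives (E.5).

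In model $D$, it means that $X_\zeta\ge q:=G(\zeta)\sqrt{Kn}/2$ with probability at least $1/2$. Take $\ell\le M$ from Lemma C.1 for $s=\zeta$, and put $\phi:=\inf_tW_\zeta(\ell,t)\ge\varphi^D(\zeta)-\epsilon$. Let $t_1$ be the first time at which the holding term of $W_\zeta(\ell,\cdot)$ reaches $\phi/2$, with $t_1:=\theta$ if it never does. Use the deterministic path $\tilde\ell(u):=\ell(u\wedge t_1)$.

If $t>t_1$, the first term in the bracket of (E.4) is at least $e^{-\delta\zeta}\phi/2$. If $t\le t_1$, the other two terms total at least
$$
e^{-\delta t_1}\big(b\,x_\ell(t_1)+\rho(t_1)\ell(t_1)\big)\ge e^{-\delta\zeta}\big(W_\zeta(\ell,t_1)-\phi/2\big)\ge e^{-\delta\zeta}\phi/2 .
$$
Hence $\mathbb EZ'\ge e^{-\delta\zeta}q\phi/4-o(\sqrt n)$, which gives (E.5). This completes the proof of Theorem 3.5. ∎

## Appendix F. Proofs of the Results in Section 4

**Proof of Proposition 4.1.** (a) The upper bound is (C.2). For the lower bound, choose $l>0$ with $\eta/l=c_3(t_s)+c_4+\eta(t_s-s)$. The derivative in $t$ of the right side of (C.1) is
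$$
l\,e^{-\delta(t-s)}\big[(c_3(t_s)+\eta t_s)-(c_3(t)+\eta t)\big].
$$
It is non-positive before $t_s$ and non-negative afterwards. The minimum is therefore attained at $t_s$, where it equals the bound in (C.2).

(b) Here $\theta=T$ and $\rho(t)=r(T-t)$. Define
$$
\omega(y):=\sum_{j\ge0}\frac{y^j}{j!\,\Gamma(j+\nu+1)}=y^{-\nu/2}I_\nu(2\sqrt y).
$$
The series shows that $y\omega''+(\nu+1)\omega'=\omega$ and $0<\omega'\le\omega/(\nu+1)$ for $y\ge0$. Put
$$
\kappa(t):=\frac hr\,\frac{\omega'}{\omega}\Big(\frac{h(T-t)}r\Big),\qquad\psi:=b+\kappa\rho .
$$
Then $\psi$ is the function in the statement, $\psi'=\kappa\psi-h$, and $0<\kappa\le h/(b+r)$. For every $\ell$, we have almost everywhere
$$
\frac d{dt}\Big(h\int_s^tx_\ell\,du+\psi(t)x_\ell(t)\Big)=\psi(t)\big(\kappa(t)x_\ell(t)+x_\ell'(t)\big).\tag{F.1}
$$
Let $t$ be the first time at which $\ell\le\kappa x_\ell$, or $T$ if there is none. Before $t$, the right side of (F.1) is non-positive. At $t$, we have $bx_\ell+\rho\ell\le\psi x_\ell$. Hence $W_s(\ell,t)\le\psi(s)$, and so $\varphi^D(s)\le\psi(s)$.

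Conversely, let $\ell(t):=\kappa(t)\exp(-\int_s^t\kappa)$. Then $\ell=\kappa x_\ell$, and (F.1) gives $W_s(\ell,t)=\psi(s)$ for all $t$. Differentiating this identity yields $\rho\ell'=((b+r)\kappa-h)x_\ell\le0$. Thus $\ell$ is non-increasing, and $\varphi^D(s)\ge\psi(s)$. ∎

**Proof of Corollary 4.2.** Let $t$ now denote the remaining time. The exposures are functions of $t$ alone, and (3.2) becomes $v'=F(v/\psi(t))$ with $v(0)=0$.

In model $S$, we have $\psi(t)=c(b+ht)$ with $c\in\{1,1/2\}$. If $z>0$ solves $F(z)=chz$, then $z\psi$ solves the same differential equation with a different initial value. Since $F$ is non-increasing, the distance between two solutions does not grow. Hence $v(T)=chzT+O(1)$. The roots are $z=(\sqrt2-1)g^*$ for $c=1$ and $z=g^*/2$ for $c=1/2$.

In model $P$, the function $\psi$ is constant. In model $D$, Proposition 4.1(b) and $I_{\nu+1}(z)/I_\nu(z)\to1$ give $\psi(t)\sim c\sqrt{hrt}$ with $c\in\{1,1/2,1/8\}$. In both models, $F=0$ on $[g^*,\infty)$ implies $v(T)\le g^*\max_{[0,T]}\psi=o(T)$. For $0<\beta<1$, since $v$ is non-decreasing,
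$$
v(T)\ge(1-\beta)\,T\,F\Big(v(T)\big/\min_{[\beta T,T]}\psi\Big).
$$
The value of $F$ on the right must tend to zero, so its argument has lower limit at least $g^*$. Letting $\beta\uparrow1$ gives $v(T)\sim g^*\psi(T)$. The table follows from Theorems 3.4 and 3.5. ∎
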